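# Facilitators on a lattice: a surface law for the fixation of cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-mixed prisoner's dilemma, cooperation facilitators reverse the direction of selection once their density exceeds the cost-to-benefit ratio $r$. Their number must therefore be proportional to the population size $N$. We ask how many are needed on a large periodic lattice of dimension $d\ge2$, if they may occupy any sites that leave the other players connected. We treat the Fermi and Moran processes with link updating, to first order in the selection strength. For fixed $0<r<1-1/d$, the least number is of order $N^{1-1/d}$, which is $\sqrt N$ on the square lattice. For $r\ge1-1/d$, no arrangement suffices. These results follow from bounds on the effective density of facilitators, which is their local density at the site where two ancestral lineages merge. With at most $\ell$ facilitators and $d\ge3$, its largest value is of order $\min\{1,\ \ell/N+\ell^{2d/(d-1)}/N^2\}$. For $d=2$ it is of order $\min\{1,\ell^4/N^2\}$, provided that $\ell\ge(N\ln N)^{1/3}$.

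## I. Introduction

Explaining how a costly act of help can spread is a basic task of evolutionary game theory, and the prisoner's dilemma is its standard test case. In a finite population, cooperation is said to be favored when a lone cooperator takes over more often than a neutral mutant would [1]. Mobilia [2] showed that this can be brought about by *facilitators*, individuals that raise the payoff of cooperators only and that neither reproduce nor die. On a large complete graph they succeed when their density $z$ exceeds the cost-to-benefit ratio $r$. The analysis was extended to other games in Ref. [3].

Szolnoki, Perc and Mobilia [4] then simulated facilitators on networks. They placed them at random on the square lattice and on random regular graphs, and according to degree on scale-free networks. They observed that facilitators play a second role in space: they form walls that obstruct the spread of strategies. To our knowledge, the least number of facilitators needed on a lattice has not been determined.

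In this work we determine its order of magnitude under weak selection and link updating. Walls turn out to be an asset. With $\ell$ facilitators one can enclose about $\ell^{d/(d-1)}$ sites. We show that the interior can be arranged so that two lineages starting there nearly always merge next to facilitators. We also show that, up to constants and a logarithm in $d=2$, no arrangement beats the better of this one and simple scattering.

The reduction of weak selection to coalescing random walks is well established [5–7], and the first-order term of Eq. (8) below is an instance of that theory. In the payoffs, a facilitator acts like the self-interaction studied in Ref. [8]. A graph whose mass and meeting places lie in different parts was built, for another purpose, in Ref. [9]. Our contribution is the optimization over all placements on a given lattice.

The model is defined in Sec. II and its fixation probability is computed in Sec. III. Section IV bounds the effect of an arbitrary placement. Section V constructs efficient placements and collects the results, and Sec. VI concludes.

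## II. Prisoner's dilemma with facilitators on a lattice: model and dynamics

The population lives on the torus $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ and $L$ large. There are $N=L^d$ sites, each with $k=2d$ neighbors. Facilitators occupy a fixed set $F$ of $\ell=zN$ sites. The other $n=N-\ell\ge2$ sites form the set $V$ of *players*. We always require $V$ to be connected, since otherwise a single cooperator cannot take over. A player $v$ has $k_v$ neighbors in $V$, so a fraction $z_v=1-k_v/k$ of its neighbors are facilitators. We write $\Delta g(v)=\sum_{u\sim v,\,u\in V}[g(v)-g(u)]$.

Let $\sigma_v=1$ for a cooperator and $\sigma_v=0$ for a defector. As in Ref. [2], a cooperator pays $rb$ in each encounter and receives $b$ from each cooperator or facilitator. A defector receives $b$ from each cooperator only. Here $0<r<1$, and $b$ sets the selection strength. Averaging over the $k$ neighbors gives the payoff

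$$\pi_v=b\left[(1-r)\sigma_v-k^{-1}\Delta\sigma(v)\right],\qquad|\pi_v|\le b.\tag{1}$$

The random pair of Ref. [2] becomes a random link. For adjacent players $u$ and $v$, an offspring of $u$ replaces $v$ at rate

$$w_{uv}=\frac{2}{1+e^{\pi_v-\pi_u}}\ \ \text{(Fermi)},\qquad w_{uv}=1+\pi_u\ \ \text{(Moran)}.\tag{2}$$

Dividing the Moran rates by the mean fitness would only change the clock. Let $\phi$ be the fixation probability of one cooperator placed uniformly in $V$. At $b=0$ it equals $1/n$. We say that *weak selection favors cooperation* if $\partial\phi/\partial b>0$ at $b=0$.

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $d$, unless stated otherwise. We put

$$\alpha=\ell^{d/(d-1)}/N,\qquad\Lambda=\ln N\ \ (d=2),\qquad\Lambda=1\ \ (d\ge3).$$

The Dirichlet form is $\mathcal E(f,g)=\langle f,\Delta g\rangle$, so $\mathcal E(g)=\mathcal E(g,g)$ is the sum over links of the squared differences of $g$. On pairs of sites we use $\Delta_2=\Delta\otimes I+I\otimes\Delta$ and its form $\mathcal E_2$. The mean of $g$ under a probability law $P$ is written $g(P)$.

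We use three standard facts [10,11].

(a) If a subgraph carries a unit flow of energy $\rho$ from $P$ to $P'$, then $|g(P)-g(P')|^2\le\rho\,\mathcal E(g)$, with $\mathcal E$ restricted to that subgraph. One may always take for $\rho$ the largest effective resistance between two of its sites.

(b) In a lattice box whose sides lie between $a$ and $a'$, all effective resistances are $\lesssim a'/a+\ln a'$.

(c) A set $A$ of at most $3N/4$ sites of the torus has $|\partial A|\gtrsim|A|^{1-1/d}$ boundary links.

## III. Dynamics under weak selection

### A. Ancestral lineages

Consider two independent walkers on $V$ that cross each link at rate one. Their mean meeting time $\tau(x,y)$ vanishes on the diagonal and satisfies $\Delta_2\tau=1$ elsewhere. Equivalently (see also Ref. [12]),

$$(\Delta\tau+\tau\Delta)(x,y)=1-n^2\mu_x\delta_{xy},\qquad n^2\mu_x=1+2\sum_{u\sim x}\tau(u,x).\tag{3}$$

If $\psi$ is harmonic off the diagonal, then $\langle\psi,\Delta_2\tau\rangle=\langle\Delta_2\psi,\tau\rangle=0$. Hence

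$$n^2\sum_v\mu_v\psi(v,v)=\sum_{x,y}\psi(x,y).\tag{4}$$

Thus $\mu$ is the law of the first meeting place of two walkers with independent uniform starting points. We define the *effective density* of facilitators by

$$z_{\rm eff}=\sum_v\mu_vz_v.\tag{5}$$

At $b=0$, the probabilities $p_t(x,y)=\mathbb P(\sigma_x\ne\sigma_y)$ obey $\dot p=-\Delta_2p$ off the diagonal. They start there from $2/n$ and tend to zero, so $\int_0^\infty p_t\,dt=2\tau/n$. In particular, $\tau$ satisfies the triangle inequality.

For a symmetric matrix $A$ with zero row sums, $\langle\sigma,A\sigma\rangle=-\frac12\sum_{x,y}A_{xy}(\sigma_x-\sigma_y)^2$. Its neutral expectation therefore integrates to $-\operatorname{tr}(A\tau)/n$. Taking the trace of (3), and of (3) multiplied by $\Delta$, we find

$$\int_0^\infty\mathbb E\langle\sigma,\Delta\sigma\rangle\,dt=\frac{n-1}2,\qquad\int_0^\infty\mathbb E\|\Delta\sigma\|^2dt=\frac{nk}2(1-z_{\rm eff}).\tag{6}$$

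With (1), this gives

$$\int_0^\infty\mathbb E\langle\sigma,\Delta\pi\rangle\,dt=\frac{b(n-1)}2(r_c-r),\qquad r_c=\frac{nz_{\rm eff}-1}{n-1}.\tag{7}$$

### B. Fixation probability

Assume $b\le1/(24n)$ and follow the $J$ steps at which the state changes. A state with $e$ cooperator–defector links has $2e$ possible moves, which are equally likely at $b=0$. Since $|w_{uv}-1|\le b$, selection multiplies the probability of each move by a factor $\zeta$ with $|\zeta-1|\le\kappa:=3b$. For both processes $w_{uv}-w_{vu}=\pi_u-\pi_v+O(b^3)$. The number $j$ of cooperators thus has mean increment

$$\langle\sigma,\Delta\pi\rangle/(2e)+O(b^2),$$

where the first term has modulus at most $b$. Under selection, the expected sum of these increments is $n\phi-1$.

We now replace that expectation by the neutral one, $\mathbb E$. Under the neutral law $j$ is a simple random walk started at $1$, so $\mathbb EJ=n-1$ and $\mathbb EJ^2\le n^3/2$. Let $W$ be the running product of the factors $\zeta$, and let $Y=j(n-j)$. One step changes $Y$ by $\pm(n-2j)-1$, while $\mathbb E\zeta=1$ and $|\zeta^2-1|\le3\kappa$. The mean increment of $W^2(1+2\kappa^2Y)$ is therefore at most

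$$W^2\kappa^2(-1+2\kappa^2Y+6\kappa n)\le0.$$

It follows that $\mathbb E(W_J-1)^2\le2\kappa^2n$, and hence $\mathbb E[J|W_J-1|]\le\kappa n^2$. The change of law thus costs $O(b^2n^2)$. Neutral steps occur at rate $2e$, so (7) yields

$$n\phi=1+\frac{b(n-1)}2(r_c-r)+O(b^2n^2),\tag{8}$$

with an absolute constant in the remainder.

Weak selection therefore favors cooperation exactly when $r<r_c$, and $r_c=z_{\rm eff}+O(1/n)$. The derivation applies to any regular graph. On the complete graph it gives $r_c=(\ell-1)/(N-1)$, the neutral point found in Ref. [2].

Finally, $|\Delta\sigma(v)|$ is the number of cooperator–defector links at $v$. Since it is an integer, $\|\Delta\sigma\|^2\ge\sum_v|\Delta\sigma(v)|=2\langle\sigma,\Delta\sigma\rangle$. By (6), every placement satisfies

$$r_c\le1-2/k=1-1/d.\tag{9}$$

## IV. Arbitrary placements of facilitators

In this section we show that every placement obeys

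$$z_{\rm eff}\lesssim\Lambda z+\alpha^2.\tag{10}$$

We may assume that $\alpha$ is below a small constant, since $z_{\rm eff}\le1$. Let $S$ be the set of players adjacent to $F$. Then $|S|\le k\ell$ and $z_{\rm eff}\le\mu(S)$.

### A. The bulk and the enclosed sites

Among the sets of at most $3N/4$ sites that contain $F\cup S$, choose a set $B$ with the fewest boundary links. Then $|\partial B|\lesssim\ell$. By (c), $|B|\lesssim\alpha N$, and in particular $|B|\le N/4$. We call the complement $U$ of $B$ the *bulk*, and $D=B\setminus F$ the set of *enclosed* players.

Let $A\subset U$ with $|A|\le N/2$. Since $|\partial(B\cup A)|\ge|\partial B|$, at least half of the boundary links of $A$ end in $U$. The graph induced on $U$ therefore inherits the isoperimetric inequality (c), for sets of at most half its size.

We next apply the argument of Benjamini and Kozma [13]. Take any subgraph of the torus with $p$ sites and this isoperimetric property. Let $g$ be a function on it whose Laplacian has a positive part of total mass at most one. Order its values as $g_1\ge\dots\ge g_p$.

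For $j\le p/2$, the first $j$ sites have $\gtrsim j^{1-1/d}$ boundary links. The drops of $g$ across these links are nonnegative and sum to at most one, so half of them are $\lesssim j^{1/d-1}$. Those links reach $\gtrsim j^{1-1/d}$ distinct sites. Hence the index can be advanced by $\gtrsim j^{1-1/d}$ while $g$ drops by $\lesssim j^{1/d-1}$. Doubling the index, or passing $p/2$, costs $\lesssim j^{2/d-1}$.

Summing over successive doublings bounds the distance from $g_j$ to the median. The same holds for $-g$, and averaging over $j$ compares the median with the mean $\bar g$. We obtain

$$g_1-g_p\lesssim\Lambda,\qquad\text{and}\qquad g_j-\bar g\lesssim j^{2/d-1}\quad(d\ge3,\ j\le p/2).\tag{11}$$

In particular, all effective resistances within $U$ are $\lesssim\Lambda$.

### B. Probability of meeting next to a facilitator

Let $\psi(x,y)$ be the probability that walkers started at $x$ and $y$ first meet in $S$. This function is symmetric and harmonic off the diagonal. By (4),

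$$n^2\mu(S)\le\sum_{U\times U}\psi+2\sum_{D\times V}\psi.\tag{12}$$

*Both walkers in the bulk.* For $0<t\le1$, put $\psi_t=\min(\psi,t)$. Then

$$\mathcal E_2(\psi_t)\le\mathcal E_2(\psi_t,\psi)=t\sum_{v\in S}\Delta_2\psi(v,v)\le2k\,t|S|.$$

For $y\in U$, let $M(y)=\max_{x\in U}\psi(x,y)$. Since $\psi(y,y)=0$, fact (a) and (11) give $\min(M(y),t)^2\lesssim\Lambda\,\mathcal E(\psi_t(\cdot,y))$. Summing over $y$,

$$\sum_{y\in U}\min(M(y),t)^2\le Qt,\qquad\text{with }Q\asymp\Lambda\ell.\tag{13}$$

Thus at most $Q/t$ sites have $M\ge t$. By symmetry, $\psi(x,y)\le\min(M(x),M(y))$ on $U\times U$. Therefore

$$\sum_{U\times U}\psi\le\int_0^1\min(n,Q/t)^2\,dt\le2nQ.\tag{14}$$

*An enclosed walker.* The trivial bound $n|D|$ on the second sum would give only $\alpha$ in (10). To obtain $\alpha^2$, let $T(x)$ be the mean time to reach $U$ from $x$. Then $\Delta T=1_D-\nu$, where $\nu(x)=\sum_{x'\sim x}T(x')$ on $U$ and $\nu=0$ on $D$. The total mass of $\nu$ is $|D|$.

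Set $\Theta(x,y)=\min(T(x),T(y))$. The function $T(x)-\Theta(x,y)$ vanishes on the diagonal, so it is orthogonal to $\Delta_2\psi$. Consequently

$$\sum_{D\times V}\psi=\sum_{x,y}\nu(x)\psi(x,y)+\langle\Delta_2\Theta,\psi\rangle.\tag{15}$$

On $D\times D$, $\Theta$ is a minimum of two superharmonic functions, so $\Delta_2\Theta\ge0$. Elsewhere $\Theta=0$, so $\Delta_2\Theta\le0$. Since $\Delta_2\Theta$ sums to zero and $0\le\psi\le1$,

$$\langle\Delta_2\Theta,\psi\rangle\le\sum_{D\times D}\Delta_2\Theta=2\sum_{y\in D}\sum_{x\in U}\sum_{x'\sim x}\Theta(x',y)\le2|D|^2.$$

The other term on the right of (15) is at most $|D|^2+|D|\sum_{y\in U}M(y)$. By (13) with $t=1$, $\sum_yM(y)\le\sqrt{nQ}$. Inserting these bounds and (14) into (12) gives

$$n^2\mu(S)\le2nQ+2|D|\sqrt{nQ}+6|D|^2\le3nQ+7|D|^2.$$

As $n\ge3N/4$ and $|D|\lesssim\alpha N$, this proves (10).

## V. Efficient placements of facilitators

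### A. Scattered facilitators

We first attain the term $z$ in (10), for $d\ge3$ and $\ell\le N^{1-1/d}$. Place the facilitators at mutual sup-norm distance at least three.

The graph on $V$ then has the isoperimetric property of Sec. IV A. To see this, add to a set $A\subset V$ all facilitators adjacent to it, and apply (c). An added facilitator contributes boundary links only if it also has a neighbor outside $A$. In that case the connected shell of $3^d-1$ players around it contains a boundary link of $A$, and these shells are disjoint.

We now use the classical comparison of meeting times with the Green function [14]. Let $G$ be the pseudo-inverse of $\Delta$, so that $\Delta G(x,y)=\delta_{xy}-1/n$ and the rows of $G$ have mean zero. The Cauchy–Schwarz inequality gives $G(v,v)\ge(1-1/n)^2/k_v\ge1/(2k)$. The function $\tau+nG/2$ is harmonic off the diagonal, so the minimum principle yields

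$$\tau(x,y)\ge\frac n2\left[\frac1{2k}-G(x,y)\right].$$

By (11), for each $x$ only a bounded number of sites $y$ have $G(x,y)>1/(4k)$. Hence some $y$ at bounded distance from $x$ has $\tau(x,y)\ge n/(8k)$.

The equation $\Delta_2\tau=1$ implies $\tau(x,y')\ge\tau(x,y)/(2k)$ whenever $y'\sim y$ and $y'\ne x$. Following a shortest path toward $x$, we reach a neighbor $u$ of $x$ with $\tau(x,u)\gtrsim N$. By (3), $\mu_x\gtrsim1/N$ for every $x$. Since $\sum_xz_x=\ell$ for this placement,

$$z_{\rm eff}\gtrsim z.\tag{16}$$

### B. Nested enclosures

The term $\alpha^2$ is attained as follows, for every $d\ge2$. *For each $0<\delta<1$ there are constants $C_\delta$ and $s_\delta$ such that, for every integer $s$ with $s_\delta\le s\le L-7$, some placement satisfies*

$$\ell\le C_\delta\,s^{d-1},\qquad z_{\rm eff}\ge(1-\delta)\left(1-\frac1d\right)\left(\frac sL\right)^{2d}.\tag{17}$$

The idea is to store most players of a cube in reservoirs with long, narrow exits. Two lineages seldom choose the same reservoir. Reservoirs of decreasing size then allow them to approach each other in stages, until they merge on a narrow passage lined with facilitators.

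*Parameters.* We choose large integers $q$, $K$, $s_*$ and $s_\delta$, in this order. Until the end of Sec. V C, hidden constants may depend on $d$ and $q$, but not on $K$, $s_*$ or $s$.

Put $s_i=2^{-i/d}s$ and $I=(2d-1)i_*$, where $i_*$ is the largest integer for which $s_I\ge s_*$. Then $s_I\asymp s_*$. For $0\le i\le I$, define

$$\epsilon_i=\max\left\{2^{-i(d-1)/d},\,2^{-(I-i)/(2d)}\right\},\qquad m_i=\lceil K\epsilon_i^{-3/4}\rceil,\qquad R_i=\lfloor s_i\epsilon_i^{1/2}/10\rfloor.\tag{18}$$

The two expressions in $\epsilon_i$ coincide at $i=i_*$. Every fixed positive power of $\epsilon_i$ has a bounded sum over $i$. Since $\epsilon_i\ge(s_I/s_i)^{1/2}$, we have $R_i/m_i^2\gtrsim s_I/K^2$ and $R_i/m_i\gtrsim s_i^{3/8}/K$. For $s_*$ large, therefore,

$$m_i+q\ln s_i\le R_i/m_i.\tag{19}$$

*Rooms.* A *wall* is a slab of facilitators three sites thick. Surround a cube of side $s$ by a wall. This cube is the box of depth $0$. All sites outside the wall are players, and they form a connected set because $s+6<L$.

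A box of depth $i<I$ is divided as follows.

1. Cut it through the middle by a slab of players, its *hub*, perpendicular to axis number $i$ modulo $d$. The hub has a wall on each side. Its thickness lies between $s_i/m_i$ and $s_i/m_i+2$, and is chosen to leave two congruent halves.
2. If $i\le i_*$ or $2d$ divides $i$, call $i$ a *storage depth*. Cut one half, perpendicularly to the next axis, into $m_i$ slabs of players whose thicknesses differ by at most one. These are the *reservoirs* of the box, and each is followed by a wall. The other half is a box of depth $i+1$.
3. At any other depth, both halves are boxes of depth $i+1$.

Hubs and reservoirs are called *rooms*. The relative losses of length at the cuts sum to $\lesssim\sum_i1/m_i\lesssim1/K$. For $K$ large, all sides of a depth-$i$ box thus lie in $[s_i/4,2s_i]$.

A box of depth $I$ is filled with facilitators, except for a *core*. This is a cubic array of *junctions* with spacing $2q$ and side about $s_I/10$, together with the straight segments between neighboring junctions.

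*Wires.* A *wire* is a path of players, each of which has exactly two player neighbors. Its sites have $z_v=1-1/d$. The segments of the cores are wires. We open three further kinds.

1. Each depth-$i$ reservoir is joined to its hub by a wire of $R_i$ sites. It crosses the wall of the hub, continues in the middle layer of the reservoir's own wall, and turns into the reservoir.
2. Each depth-$i$ hub is joined to the hub or core of each child box by a wire of $\lceil R_i/m_i\rceil$ sites. A child hub abuts the wall of its parent hub, and the wire runs in the middle layer of that wall. A core is placed at the required distance from the parent hub, and one of its lines is prolonged.
3. The depth-$0$ hub is joined to the outside by an *exit wire* of $R_0$ sites, running in the middle layer of the outer wall.

The thickness of the walls ensures that wires touch other players only at their ends. The set $V$ is connected.

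*Number of facilitators.* Let $n_i$ be the number of depth-$i$ boxes. It equals $1$ for $i\le i_*$, and $n_i\asymp2^{(i-i_*)(1-1/(2d))}$ for $i\ge i_*$. In both cases

$$n_is_i^{d-1}\asymp\epsilon_is^{d-1}.\tag{20}$$

The walls contain $\lesssim\sum_in_im_is_i^{d-1}\lesssim Ks^{d-1}\sum_i\epsilon_i^{1/4}$ sites. The boxes of depth $I$ contain $\lesssim n_Is_I^d\lesssim s_*s^{d-1}$ sites. This proves the first inequality in (17).

### C. Where the lineages merge

Let $A$ be the union of the reservoirs of depth at most $i_*$, and let $P$ be the uniform law on $A$. By (19), the hub and walls created at depth $i$ occupy a fraction $\lesssim1/m_i$ of their box. Taking $s_\delta$ so large that $2^{-i_*}\le1/K$, we get

$$|A|\ge[1-O(1/K)]\,s^d.\tag{21}$$

In the first two steps below we work on the graph of players inside the walled cube, up to and including the last site $x_{\rm out}$ of the exit wire.

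*Step 1: the diagonal is easy to reach.* We claim that every function $f$ on pairs that vanishes on the diagonal satisfies

$$|f(P\otimes P)|^2\lesssim\frac{\mathcal E_2(f)}{Ks^{d-1}}.\tag{22}$$

For a box $\beta$ at a storage depth, let $P_\beta$ be uniform on its own $m_i$ reservoirs. For a box at depth $I$, let $P_\beta$ be uniform on its core. At each such depth $i$, let $f_i$ be the average of $f(P_\beta\otimes P_\beta)$ over the $n_i$ boxes.

Let $i<i'$ be consecutive depths of this kind, so that $i'-i\le2d$. Let $\beta'\subset\beta$ be boxes at depths $i'$ and $i$. Send a unit flow from $P_\beta$ to $P_{\beta'}$ through the rooms and wires of $\beta$.

Each of the $m_i$ reservoirs, with its wire, carries a current $\lesssim1/m_i$ and has resistance $\lesssim R_i$. The same bounds apply to the reservoirs of $\beta'$. By (b) and (19), each of the boundedly many hubs, connecting wires and cores on the way has resistance $\lesssim R_i/m_i$. The flow thus has energy $\lesssim R_i/m_i$.

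Apply (a) to $f(\cdot,y)$ and average $y$ over $P_\beta$. Then apply it to $f(x,\cdot)$ and average $x$ over $P_{\beta'}$. Both laws have atoms $\lesssim s_i^{-d}$, so

$$|f(P_\beta\otimes P_\beta)-f(P_{\beta'}\otimes P_{\beta'})|^2\lesssim\frac{R_i}{m_is_i^d}\,\mathcal E_2^{\beta\times\beta}(f),$$

where the energy is restricted to $\beta\times\beta$. These sets are disjoint, and all depth-$i$ boxes have equally many descendants. Averaging over $\beta$ and $\beta'$, and using (18) and (20), gives

$$|f_i-f_{i'}|^2\lesssim\frac{R_i}{m_in_is_i^d}\,\mathcal E_2(f)\lesssim\epsilon_i^{1/4}\,\frac{\mathcal E_2(f)}{Ks^{d-1}}.\tag{23}$$

It remains to treat the two ends of this chain. Resistances within a core are $\lesssim\ln s_I$, and $f(x,y)=f(x,y)-f(y,y)$. Applying (a) to $f(\cdot,y)$ and averaging gives

$$f_I^2\lesssim\frac{\ln s_I}{n_Is_I^d}\,\mathcal E_2(f)\lesssim\frac{\mathcal E_2(f)}{Ks^{d-1}},$$

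where we used (19) and (20).

At the top, $P$ is a mixture of the laws $P_\beta$ of depth at most $i_*$. Concatenating the flows above gives a unit flow from $P$ to the depth-$0$ law, with energy $\lesssim(\sum_i\sqrt{R_i/m_i})^2\lesssim s/K$. Both laws have atoms $\lesssim s^{-d}$, so $|f(P\otimes P)-f_0|^2$ also obeys the bound in (22). Adding the square roots of these estimates, and using $\sum_i\epsilon_i^{1/8}\lesssim1$, proves (22).

*Step 2: meetings in rooms and escapes are rare.* Start two walkers from $P\otimes P$. Stop them when they meet or when either reaches $x_{\rm out}$. Let $h$ vanish on this stopping set and satisfy $\Delta_2h=P\otimes P$ elsewhere. For every function $f$ on pairs,

$$\mathbb E f(\text{stopping point})=f(P\otimes P)-\mathcal E_2(f,h).\tag{24}$$

Indeed, this holds for functions that are harmonic off the stopping set and for functions that vanish on it, and every $f$ is a sum of the two kinds. Taking $f=h$ gives $\mathcal E_2(h)=h(P\otimes P)$. By (22), $\mathcal E_2(h)\lesssim1/(Ks^{d-1})$.

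For a room $\Omega$, let $g_\Omega$ equal $1$ on $\Omega$, decrease linearly to zero along each of its wires, and vanish elsewhere. Let $g_{\rm out}$ increase linearly along the exit wire to the value $1$ at $x_{\rm out}$, and vanish elsewhere. Take

$$f(x,y)=g_{\rm out}(x)+g_{\rm out}(y)+\sum_\Omega g_\Omega(x)g_\Omega(y).$$

This function is nonnegative. It is at least $1$ when the walkers meet in a room or one of them is at $x_{\rm out}$. Also $f(P\otimes P)=\sum_\Omega P(\Omega)^2\lesssim1/K$.

For any room of depth $i$ we have $\|g_\Omega\|^2\lesssim s_i^d/m_i$. This includes its wires, because $m_i^2R_i\le R_i^2\le s_i^d$. Moreover, $\mathcal E(g_\Omega)\lesssim1/R_i$ for a reservoir and $\mathcal E(g_\Omega)\lesssim m_i/R_i$ for a hub. Since $\mathcal E_2(g\otimes g)=2\|g\|^2\mathcal E(g)$, the rooms created in one depth-$i$ box contribute $\lesssim s_i^d/R_i$.

At most two of the functions $g_\Omega$ vary across any link. The terms with $g_{\rm out}$ have energy $\lesssim s^d/R_0$. Therefore

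$$\mathcal E_2(f)\lesssim\sum_i\frac{n_is_i^d}{R_i}\lesssim s^{d-1}\sum_i\epsilon_i^{1/2}\lesssim s^{d-1}.$$

By (24) and the Cauchy–Schwarz inequality, the walkers meet on a wire or a junction with probability $1-O(K^{-1/2})$. Returning to the full graph $V$ and using (21),

$$n^2\left[\mu(\text{wires})+\mu(\text{junctions})\right]\ge\left[1-O(K^{-1/2})\right]s^{2d}.\tag{25}$$

*Step 3: junctions carry little weight.* The sites within graph distance $q$ of a junction $o$ form a star with at most $k$ legs. Different stars share no link.

Start the walkers at $o$ and at a neighbor $u$. Let $\eta_q$ be the probability that one of them reaches the tip of a leg before they meet, maximized over the number of legs. The product of an infinite star with itself has disjoint cutsets of size $O(j)$ at each distance $j$. It is therefore recurrent, by the Nash-Williams criterion [10]. Hence $\eta_q\to0$ as $q\to\infty$.

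Stop the walkers at their meeting or at a tip. The triangle inequality for $\tau$ gives

$$\tau(o,u)\le O(1)+\eta_q\sum_{\text{links }xy\text{ of the star}}\tau(x,y).$$

Every link of a star has an endpoint on a wire. Summing over $o$ and $u$, and using (3) on both sides, we obtain

$$n^2\mu(\text{junctions})\le O(s^d)+k\eta_q\,n^2\mu(\text{wires}).$$

Together with (25) and $n\le N$, this yields

$$z_{\rm eff}\ge\left(1-\frac1d\right)\mu(\text{wires})\ge\left(1-\frac1d\right)\frac{1-O(K^{-1/2})-O(s^{-d})}{1+k\eta_q}\left(\frac sL\right)^{2d}.$$

Choosing $q$, $K$, $s_*$ and $s_\delta$ large, in this order, completes the proof of (17).

### D. The number of facilitators needed

Let $Z(\ell)$ be the largest effective density among placements of at most $\ell\ge1$ facilitators that leave the players connected.

Equation (17), with $\delta=1/2$ and the largest affordable $s$, gives $Z(\ell)\gtrsim\min\{1,\alpha^2\}$ once $\ell$ exceeds a constant. For bounded $\ell$ the same inequality holds because, by (3), a single facilitator already gives $z_{\rm eff}\ge N^{-2}$. Combining this with (8)–(10), (16) and (17), we reach the following conclusions for both processes (2) and all large $L$.

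**i.** For $d\ge3$ and every $\ell\ge1$,

$$Z(\ell)\asymp\min\left\{1,\ \frac\ell N+\frac{\ell^{2d/(d-1)}}{N^2}\right\}.\tag{26}$$

Up to $\ell\asymp N^{(d-1)/(d+1)}$, no placement improves on the well-mixed value $z$ by more than a constant factor. Beyond that point the best effective density grows faster than linearly in $\ell$, until it saturates at $\ell\asymp N^{1-1/d}$.

**ii.** For $d=2$ and $\ell\ge(N\ln N)^{1/3}$,

$$Z(\ell)\asymp\min\{1,\ \ell^4/N^2\}.\tag{27}$$

For smaller $\ell$ we have $Z(\ell)\lesssim z\ln N$, but we have not determined the exact order.

**iii.** Fix $d\ge2$, $0<\delta<1$ and $0<r\le(1-\delta)(1-1/d)$. For $L$ large enough, depending on these parameters, the least number of facilitators with which weak selection favors cooperation is

$$\ell_{\min}\asymp r^{(d-1)/(2d)}\,N^{1-1/d},\tag{28}$$

with constants depending only on $d$ and $\delta$. The lower bound follows from (10), because $r<r_c\le z_{\rm eff}$ and $\Lambda z\to0$ when $\ell\le N^{1-1/d}$. For the upper bound, apply (17) with $\delta/3$ in place of $\delta$, and take the least $s$ for which $(1-\delta/2)(1-1/d)(s/L)^{2d}\ge r$. For $r\ge1-1/d$, Eq. (9) shows that no placement succeeds.

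## VI. Summary and conclusion

We have studied the prisoner's dilemma with optimally placed facilitators on a periodic lattice, under weak selection and link updating. The well-mixed rule $z>r$ survives, up to a correction of order $1/n$, if the density is measured where ancestral lineages merge. Because facilitators are also obstacles, they can control where this happens. For fixed $0<r<1-1/d$, the number required then scales like the surface of the system. On the square lattice, with $r$ bounded away from $1/2$, it is of order $r^{1/4}\sqrt N$, compared with about $rN$ in a well-mixed population.

The effect is not confined to infinitesimal selection. For the placements behind (28), $r_c-r$ stays bounded away from zero as $N$ grows. By (8), a selection strength $b$ equal to a small constant times $1/N$ then raises the fixation probability above its neutral value by a fixed factor.

The saving has a price in time. Equation (3) gives $z_{\rm eff}\le\ell\,(1+2k\max\tau)/n^2$. At fixed $r$, every successful placement of $O(N^{1-1/d})$ facilitators therefore has a pair of lineages whose mean merging time is at least of order $N^{1+1/d}$.

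Our results do not cover stronger selection, or the site-based updating simulated in Ref. [4]. The constants in (28), and the regime $\ell\ll(N\ln N)^{1/3}$ on the square lattice, also remain to be determined.
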